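# Estimating Brock–Hommes markets with one-sided trend rules: optimal rates and the failure of minimum distance under perfect memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Brock–Hommes model is a standard test case for simulation-based estimators, whose theory presumes ergodicity. We determine when it is ergodic and how fast its parameters can be learned. We consider cost-free fundamentalists facing any known number of unbiased trend rules of a common known sign, with coefficients below the squared gross interest rate. The weight $w$ on past profits is known. At $w=1$, the limiting frequencies of all finite price patterns are the same for every parameter value. With Gaussian shocks we prove three further results. The market is geometrically ergodic for $w<1$ and null recurrent for $w=1$. If $N(1-w)$ stays bounded, where $N$ is the sample size, an estimator based on a fixed finite set of pattern frequencies is consistent at only finitely many parameter values, however many simulations it uses. The parameters are nevertheless estimable, at the optimal rate $\max\{\sqrt N,N\sqrt{1-w}\}^{-1/2}$, which is $N^{-1/4}$ under perfect memory. Least squares attains the local asymptotic minimax bound, and its confidence sets are valid uniformly in $w\in[0,1]$.

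**Keywords:** Simulated minimum-distance; heterogeneous beliefs; identification; null recurrence.

**JEL classification:** C13; C15; C22; G12

## 1 Introduction

Heterogeneous agent models are commonly estimated by searching for the parameter at which simulated and observed series display the same moments or pattern frequencies. The theory of these methods (Duffie and Singleton, 1993; Grazzini and Richiardi, 2015; Alquier, Fermanian, and Poignard, 2026) rests on two premises: the model is ergodic, and the law of a finite window of observations identifies the parameter. Martinoli (2025) proposes to dispense with another usual requirement, the recycling of random numbers, by smoothing the distributional distance of Gray (1988). That paper applies its estimator to the asset pricing model of Brock and Hommes (1998, henceforth BH), whose estimation it describes as an open issue.

In the BH model, traders switch between forecasting rules according to past profits. The model and its variants have been fitted by least squares (Boswijk, Hommes, and Manzan, 2007; Hommes and in 't Veld, 2017) and by simulated likelihood (Kukacka and Barunik, 2017), and the intensity of choice has proved hard to estimate. To our knowledge, the two premises have not been examined rigorously for the noisy model with memory, and the best attainable precision is unknown. We settle these questions for markets made of fundamentalists and trend rules of one sign.

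We obtain four results, the last three for Gaussian shocks. First, when past profits are never forgotten, the population objective of minimum-distance estimation is constant. This covers the specification estimated by Martinoli (2025). Second, when memory is at least comparable to the sample length, no use of a fixed finite set of frequencies restores consistency. Third, the market is geometrically ergodic under imperfect memory, even with locally explosive rules, and null recurrent under perfect memory. Finally, $N$ observations carry information of the exact order

$$r_N:=\max\{\sqrt N,\;N\sqrt{1-w}\},$$

and least squares extracts all of it.

Several strands of work are related. BH ask whether fundamentalists drive out other traders, as Friedman (1953) argued, and Hommes et al. (2012) study memory in deterministic versions of such models. Chevillon, Massmann, and Mavroeidis (2010) find weak identification under adaptive learning. Fourth-root rates and mixed normal limits are known for integrable functions of integrated regressors (Park and Phillips, 2001) and for null recurrent Markov models (Höpfner, Jacod, and Ladelli, 1990; Li, Tjøstheim, and Gao, 2016). Duffy (2020) connects the stationary and integrated cases for kernel estimators. These papers assume the persistence of the regressor. Here the market generates it, and the main work is to establish it uniformly in $w$.

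The analysis has limits. We take the interest rate, the memory, the number of rules and their sign as known, and we exclude biases and information costs. The impossibility theorem does not cover families of events that grow with the sample.

Section 2 explains the mechanism. Section 3 sets up the framework and Section 4 states the results. Section 5 discusses the empirical specification, and Section 6 concludes. All proofs are in Section 7.

## 2 Violation of the identification condition

We start with an informal account. Suppose that fundamentalists hold almost the whole market. The deviation of the price from its fundamental value is then almost independent noise. In such a market a trend rule makes no expected loss, just as it makes no expected gain, an observation akin to that of Grossman and Stiglitz (1980). With perfect memory, the gap in accumulated profits between the two groups is therefore a random walk without drift.

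When this walk returns to zero, trend followers regain market share. They then move prices, lose money, and are pushed out again. The gap thus behaves like a reflected random walk, which spends about $\sqrt N$ of the first $N$ periods near its barrier.

Only those periods depend on the behavioral parameters. They shift the count of any price pattern by about $\sqrt N$, which is also the sampling error of the count. Hence the ratio of signal to noise in a frequency never grows. An estimator that tracks the profit gap can instead isolate the $\sqrt N$ informative periods.

## 3 Econometric framework

### 3.1 Distributional distance

For a series $x=(x_1,\dots,x_N)$ and a measurable function $\psi$ on $\mathbb R^k$, let

$$\widehat p(x,\psi):=\frac1N\sum_{t=1}^{N-k+1}\psi(x_t,\dots,x_{t+k-1}).$$

We write $\widehat p(x,A)$ when $\psi$ is the indicator of $A$. Take Borel sets $A_j\subset\mathbb R^{k_j}$ and summable weights $\omega_j>0$. The empirical distributional distance between the data and a simulated series $z(\theta)$ is

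$$\widehat f(\theta):=\sum_j\omega_j\,\big|\widehat p(x,A_j)-\widehat p(z(\theta),A_j)\big|.$$

In practice the sum is truncated.

### 3.2 Data generating process

Let $x_t$ be the deviation of the price from its fundamental value, and let $R>1$ be the gross interest rate. Type $h=0,\dots,H$ uses the forecast $g_hx_{t-1}$, where $H\ge1$ and $g_0=0$ represents fundamentalists. The model is

$$Rx_t=\sum_{h=0}^Hn_{h,t}\,g_hx_{t-1}+Re_t,\qquad n_{h,t}=\frac{\exp(\beta U_{h,t-1})}{\sum_i\exp(\beta U_{i,t-1})},$$

$$U_{h,t}=wU_{h,t-1}+(x_t-Rx_{t-1})(g_hx_{t-2}-Rx_{t-1}).$$

The usual risk-aversion constant is absorbed in the intensity of choice $\beta$. The unknown parameter is $\theta=(\beta,g_1,\dots,g_H)$.

**Assumption 1.** *For a known sign $s\in\{-1,1\}$, the parameter space $\Theta$ is a compact subset of $\{\beta>0,\ 0<sg_1<\dots<sg_H,\ g_H<R^2\}$.*

*Remark 2.* The sign restriction is automatic with two types. We allow $|g_H|>R$, so prices may grow exponentially while type $H$ dominates. The threshold $R^2$ already appears in the deterministic analysis of BH.

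Fitness differences have the form $U_{h,t}-U_{0,t}=|g_h|S_t$ if they do so initially, as we suppose. The model then reduces to

$$x_{t+1}=a_\theta(S_t)x_t+e_{t+1},\qquad S_{t+1}=wS_t+s(x_{t+1}-Rx_t)x_{t-1},\tag{3.1}$$

where

$$a_\theta(S):=\frac{\sum_hg_h\exp(\beta|g_h|S)}{R\sum_h\exp(\beta|g_h|S)}.$$

The state is $X_t:=(S_t,x_t,x_{t-1})$, and $X_0$ is fixed and known. Equal initial shares correspond to $S_0=0$. Note that $S_t$ can be computed from prices without knowing $\theta$.

**Assumption 3.** *The shocks $e_t$ are i.i.d. with mean zero and variance $\sigma^2$, and $\mathbb E\exp(ce_t^2)<\infty$ for some $c>0$. They have a density of bounded variation that is positive near zero.*

Uniform and Gaussian shocks both qualify. The sharper results use the latter.

**Assumption 4.** *The shocks $e_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.*

## 4 Theoretical results

The first theorem bounds the effect of the parameters on frequencies.

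**Theorem 5.** *Under Assumptions 1 and 3, there is a constant $C$ such that, for all $\theta\in\Theta$, $w\in[0,1]$, $N\ge k\ge1$ and measurable $\psi:\mathbb R^k\to[0,1]$,*

$$\mathbb E\sum_{t=1}^N(1-n_{0,t})\le Cr_N,\qquad \mathbb E\big|\widehat p(x,\psi)-\mathbb E\psi(e_1,\dots,e_k)\big|\le Ck\Big(\frac1{\sqrt N}+\sqrt{1-w}\Big).$$

**Corollary 6.** *Let Assumptions 1 and 3 hold with $w=1$. Let $z_t(\theta)$ be a fixed measurable function of finitely many consecutive simulated prices, and let $\rho_0$ be the law of the same function of the shocks. Suppose that the frequencies in the data converge to some limits $\rho(A_j)$. As both sample sizes diverge,*

$$\widehat f(\theta)\xrightarrow{\Pr}\sum_j\omega_j|\rho(A_j)-\rho_0(A_j)|\qquad\text{for every }\theta\in\Theta.$$

*The limit does not depend on $\theta$.*

A flat limit leaves open the possibility that rescaling or smoothing recovers the parameter. The next theorem rules this out. Fix finitely many Borel sets $A_j\subset\mathbb R^k$. A *frequency estimator* is any function of the frequencies $\widehat p(x,A_j)$ and of independent random numbers. It may run any number of simulations, chosen adaptively, with or without recycling.

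**Theorem 7.** *Let Assumptions 1 and 4 hold, and let $w=w_N$ with $N(1-w_N)$ bounded. Then every sequence of frequency estimators is consistent at only finitely many points of $\Theta$.*

*Remark 8.* The theorem covers the minimizer of a truncated distributional distance, with or without sieve smoothing. The exceptional set cannot be removed, since a constant estimator is consistent at one point.

To describe what the data do reveal, we define

$$u_t:=x_t^2+x_{t-1}^2,\qquad \xi_t:=s(Rx_t-x_{t-1}),\qquad \ell_\theta(X_t):=a_\theta(S_t)x_t\xi_t,\qquad v:=(1+R^2)\sigma^4.$$

A continuous, possibly vector-valued, function $F$ of the state is *admissible* if, for some $C$ and $p$,

$$|F|\le C(1+u+S^+)^p(1+S^-)^{-4},\tag{4.1}$$

where $S^\pm=\max\{\pm S,0\}$. For $\gamma\ge0$, let $Y\ge0$ be the reflected Ornstein–Uhlenbeck process

$$dY=-\gamma Y\,dt+\sqrt v\,dB+d\Lambda,\qquad Y(0)=\Lambda(0)=0.$$

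Here $B$ is a Brownian motion, and $\Lambda$ is continuous, nondecreasing, and grows only when $Y=0$. We consider samples of size $N$ generated at $(\theta_N,w_N)\in\Theta\times[0,1]$, where

$$\theta_N\to\theta,\qquad w_N\to w,\qquad N(1-w_N)\to\gamma\in[0,\infty].\tag{4.2}$$

We compute $r_N$ at $w_N$ and set

$$L:=\begin{cases}1&\text{if }w<1,\\ \sqrt{v/\pi}&\text{if }w=1,\ \gamma=\infty,\\ \Lambda(1)/\max\{1,\sqrt\gamma\}&\text{if }\gamma<\infty.\end{cases}$$

In all cases $L>0$ almost surely. For $\gamma=0$, $L$ is the absolute value of a $\mathcal N(0,v)$ variable.

**Theorem 9.** *Under Assumptions 1 and 4:*

1. *For $w<1$, the chain $X_t$ is geometrically ergodic. We denote by $\nu_{\theta,w}$ its invariant law divided by $\sqrt{1-w}$.*
2. *For $w=1$, it is Harris recurrent with an infinite invariant measure $\nu_{\theta,1}$, which is unique under the normalization $\int\ell_\theta\,d\nu_{\theta,1}=1$.*
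3. *Let $F_N\to F$ locally uniformly, where the $F_N$ are admissible with common constants. Under (4.2),*

$$\frac1{r_N}\sum_{t=0}^{N-1}F_N(X_t)\Rightarrow L\int F\,d\nu_{\theta,w}.$$

*Remark 10.* Under perfect memory, Friedman's hypothesis therefore holds on average and fails along paths. The average share of fundamentalists tends to one in probability, yet $\limsup_tn_{H,t}=1$ almost surely.

We now turn to the least squares estimator, which under Assumption 4 is the maximum likelihood estimator:

$$\widehat\theta\in\arg\min_{\vartheta\in\Theta}\sum_{t=0}^{N-1}\big(x_{t+1}-a_\vartheta(S_t)x_t\big)^2.$$

Let $\widehat\sigma^2$ be the mean squared residual and $\dot a_\theta$ the gradient in $\theta$. Define

$$I:=\sigma^{-2}\int\dot a_\theta(S)\dot a_\theta(S)'x^2\,d\nu_{\theta,w},\qquad \widehat J:=\widehat\sigma^{-2}\sum_{t=0}^{N-1}\dot a_{\widehat\theta}(S_t)\dot a_{\widehat\theta}(S_t)'x_t^2.$$

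**Theorem 11.** *Let Assumptions 1 and 4 and condition (4.2) hold, with $\theta$ interior to $\Theta$. Let $Z$ be a standard normal vector independent of $L$. Then $I$ is positive definite and:*

1. *$\sqrt{r_N}(\widehat\theta-\theta_N)\Rightarrow(LI)^{-1/2}Z$.*
2. *$(\widehat\theta-\theta_N)'\widehat J(\widehat\theta-\theta_N)\Rightarrow\chi^2_{H+1}$.*
3. *For all estimators $T_N$ and every bounded, symmetric, quasi-convex loss $l\ge0$,*

$$\lim_{b\to\infty}\liminf_{N\to\infty}\sup_{\sqrt{r_N}\|\vartheta-\theta\|\le b}\mathbb E_{\vartheta,w_N}\,l\big(\sqrt{r_N}(T_N-\vartheta)\big)\ge\mathbb E\,l\big((LI)^{-1/2}Z\big).$$

*Remark 12.* Every sequence $(\theta_N,w_N)$ has a subsequence satisfying (4.2). Hence the rate $r_N^{-1/2}$ and the coverage of Wald confidence sets hold uniformly over $w\in[0,1]$ and over compact subsets of the interior of $\Theta$. By part 3, no coordinate can be estimated faster. At $w=1$, halving the error takes sixteen times as many observations.

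The last result shows that the two substantive restrictions in Assumption 1 cannot be dropped.

**Proposition 13.** *Let Assumption 4 hold.*

1. *Let $s=1$ and fix $w$. No estimator of $\beta$ is consistent at two parameter values that have different $\beta$ and the same $g_H>R^2$.*
2. *If rules of both signs are present and $\max_h|g_h|<R$, the market is positive recurrent at $w=1$.*

## 5 Consequences for the empirical application

Martinoli (2025, Section 6) uses two unbiased types, uniform shocks, a trend coefficient in $[-1,1]$ and $w=1$, and matches log-returns. Corollary 6 applies at every grid point with a nonzero trend coefficient. At the remaining points the simulated deviations equal the shocks, so the limit is the same.

The population objective is therefore constant on the whole grid, whatever ergodic process generated the data. The unique-minimizer condition in Assumption 3 of that paper fails, so its consistency result does not support the reported estimates. This conclusion does not require Gaussian shocks, and it holds whether or not random numbers are recycled.

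## 6 Conclusion

In the markets studied here, selection with perfect memory removes the behavioral parameters from the long-run distribution of prices. They remain visible in rare episodes of renewed trend following. With Gaussian shocks, a fixed finite set of frequencies cannot exploit these episodes, whereas conditioning on the profit gap exploits them optimally. Unknown memory, biased rules and markets with a multidimensional profit gap remain open.

## 7 Proofs

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they do not depend on $\theta$, $w$, $t$ or $N$. We write $\mathbb E_t$ for expectation given $e_1,\dots,e_t$, and set

$$a_t:=a_\theta(S_t),\qquad m_t:=a_tx_t,\qquad D_{t+1}:=S_{t+1}-wS_t,\qquad \tau:=\min\{N,(1-w)^{-1}\}.$$

Thus $r_N=N/\sqrt\tau$. By Assumption 1, for derivatives of every order $j\ge0$,

$$0<sa_\theta\le C,\qquad R-a_\theta\ge c,\qquad|\partial_\theta^ja_\theta(S)|\le C_j(1+S^+)^j\exp(-cS^-).\tag{7.1}$$

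Also $a_\theta(S)\to\bar a:=g_H/R$ as $S\to\infty$, uniformly in $\theta$.

### 7.1 Proof of stability

**Lemma 14.** *Under Assumptions 1 and 3, there are constants $K,\lambda>0$, an integer $k$, and an adapted process $q_t$ with $cu_t\le q_t\le Cu_t$ such that the following holds. With $V_t:=(S_t+K)^++q_t$ and $W_t:=\exp(\lambda V_t)$, for $t\ge1$,*

$$D_{t+1}+q_{t+1}\le\tfrac12q_t+Ce_{t+1}^2,\tag{7.2}$$

$$V_{t+1}\le w(S_t+K)^++\tfrac34q_t+C(1+e_{t+1}^2),\tag{7.3}$$

$$\mathbb E_tW_{t+k}^2\le(1-\lambda)W_t^2+C,\qquad\mathbb EW_t^2\le C.\tag{7.4}$$

*Proof.* Substituting (3.1) twice gives

$$D_{t+1}=-(R-a_t)|a_{t-1}|x_{t-1}^2+s\big(e_{t+1}-(R-a_t)e_t\big)x_{t-1}.\tag{7.5}$$

We have $|a_{t-1}|x_{t-1}^2\ge cm_{t-1}^2\ge c(x_t^2/2-e_t^2)$. Hence, for every $\kappa>0$,

$$D_{t+1}\le-cx_t^2+\tfrac\kappa4x_{t-1}^2+C_\kappa(e_t^2+e_{t+1}^2),$$

with $c$ independent of $\kappa$. Put $Q_t:=4m_t^2+x_t^2+\frac12x_{t-1}^2$. Since $x_{t+1}^2\le2m_t^2+2e_{t+1}^2$,

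$$Q_{t+1}\le8a_{t+1}^2(m_t^2+e_{t+1}^2)+\tfrac12Q_t-\tfrac14x_{t-1}^2+2e_{t+1}^2.$$

Let $q_t:=\kappa Q_t+2C_\kappa e_t^2$, which is comparable to $u_t$ because $e_t^2\le Cu_t$. As $m_t^2\le Cx_t^2$, the last two displays give (7.2) for small $\kappa$. We also take $\kappa$ small enough that

$$q_{t+2}\le(R-\bar a)|\bar a|x_t^2+C(e_{t+1}^2+e_{t+2}^2).\tag{7.6}$$

Choose $K$ such that $8a_\theta(S)^2\le1$ for $S\le-K$. If $S_{t+1}\le-K$, the bound on $Q_{t+1}$ gives $q_{t+1}\le\frac34q_t+Ce_{t+1}^2$, which implies (7.3). Otherwise (7.3) follows from (7.2).

For (7.4) we use a drift argument in the manner of Hajek (1982). Let $\mathcal E:=\sum_{j=1}^k(1+e_{t+j}^2)$. We claim that, for a suitable $k$ and all large $V_t$, there is a variable $\Delta$ with

$$V_{t+k}-V_t\le\Delta,\qquad|\Delta|\le C\mathcal E,\qquad\mathbb E_t\Delta\le-1.$$

By (7.3), $V_{t+k}-V_t\le C_1\mathcal E-d_t$, where $d_t:=(1-w)(S_t+K)^++q_t/4$. If $d_t\ge K_1:=1+C_1\mathbb E\mathcal E$, take $\Delta=C_1\mathcal E-K_1$.

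Now let $d_t<K_1$ and $V_t\to\infty$. Then $u_t$ is bounded, $S_t\to\infty$ and $w\to1$. For $1\le j\le k$, both $x_{t+j}^2$ and $|D_{t+j}|$ are at most $C\mathcal E$, with $C$ depending on $k$. So $S_{t+j}\to\infty$ and $a_{t+j}\to\bar a$ in conditional probability, uniformly. On the event that all these $S_{t+j}$ are positive, (7.3) for the first step gives

$$V_{t+k}-V_t\le C(1+e_{t+1}^2)+\sum_{j=2}^kD_{t+j}+q_{t+k}.\tag{7.7}$$

Let $\Delta$ be the right side on this event and $C_1\mathcal E$ off it. By (7.5), for $j\ge2$,

$$\mathbb E_tD_{t+j}=-(R-\bar a)|\bar a|\,\mathbb E_tx_{t+j-2}^2+o(1).$$

By (7.6), the term $j=k$ offsets $\mathbb E_tq_{t+k}$ up to a constant. Moreover $\mathbb E_tx_{t+j-2}^2\ge\sigma^2$ for $j\ge3$. Hence $\mathbb E_t\Delta\le C-c(k-3)+o(1)$, with $c,C$ independent of $k$. Fixing $k$ large proves the claim.

A second-order expansion now gives $\mathbb E_t\exp(2\lambda\Delta)\le1-\lambda$ for small $\lambda$. For bounded $V_t$ we use (7.3). This proves the first part of (7.4), and iteration gives the second. Q.E.D.

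In particular, all moments of $u_t+S_t^+$ are bounded, and $\max_{t\le N}(u_t+S_t^+)=O_{\mathbb P}(\log N)$.

### 7.2 Proof of non-identification

We measure the lead of the fundamentalists by $y_t:=-S_t+sRx_tx_{t-1}$. With $\ell_t:=\ell_\theta(X_t)=m_t\xi_t$, equation (3.1) gives

$$y_{t+1}=y_t+(1-w)S_t+\ell_t+e_{t+1}\xi_t.\tag{7.8}$$

**Lemma 15.** *Under Assumptions 1 and 3, $\sum_{t=1}^N\mathbb E\big[W_t(1+S_t^-)^{-3}\big]\le Cr_N$.*

*Proof.* If $\tau$ is bounded, this follows from (7.4). We may therefore take $\tau$ large, so that $w$ is close to one.

*Step 1: removing $W_t$.* Let $\widetilde S_t:=S_t+q_t$ and $\varphi_t:=(1+\widetilde S_t^-/K_2)^{-3}$, with $K_2\ge1$. Then $\varphi_t\ge(1+S_t^-)^{-3}$. By (7.2), $\widetilde S_{t+1}\le w\widetilde S_t+Ce_{t+1}^2$, and hence

$$\varphi_{t+1}\le\varphi_t\,w^{-3}(1+Ce_{t+1}^2/K_2)^3.$$

Take $K_2$ large and $w$ near one. The Cauchy–Schwarz inequality and (7.4) give $\mathbb E_tW_{t+k}\varphi_{t+k}\le(\varrho W_t+C)\varphi_t$ with $\varrho<1$. Summing over $t$,

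$$\Sigma_N:=\sum_{t=1}^N\mathbb EW_t\varphi_t\le C+C\sum_{t=1}^N\mathbb E\varphi_t.\tag{7.9}$$

*Step 2: reduction to a bounded set.* Let $G:=\{y\ge y_*,\ u\le y^{1/4}\}$, with $y_*$ large. Define

$$\Phi_t:=\min\{1,\ y_t^{-1}+\sigma^2\xi_t^2y_t^{-3}\}\ \text{ if }y_t>0,\qquad\Phi_t:=0\ \text{ otherwise.}$$

Suppose that $X_t\in G$, and write $y=y_t$ and $y'=\mathbb E_ty_{t+1}$. Then $S_t=-y+O(y^{1/4})$ and $|\ell_t|\le\exp(-cy)$, so $y/2\le y'\le y+\exp(-cy)$.

Call the shock $e_{t+1}$ *large* if $|e_{t+1}|>y^{1/10}$. This event contributes $O(\exp(-cy^{1/5}))$ to every moment of the shock. If the shock is not large, then $y/4\le y_{t+1}\le2y$, the cap in $\Phi_{t+1}$ does not bind, and

$$\frac1{y_{t+1}}=\frac1{y'}-\frac{e_{t+1}\xi_t}{y'^2}+\frac{e_{t+1}^2\xi_t^2}{y'^3}+O(y^{-13/4}).$$

The conditional mean of the right side, over shocks that are not large, is at least $\Phi_t-o(y^{-3})$. Since $\mathbb E_t\xi_{t+1}^2\ge R^2\sigma^2$, the second term of $\Phi_{t+1}$ adds at least $cy^{-3}$. Thus, for large $y_*$,

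$$\mathbb E_t\Phi_{t+1}-\Phi_t\ge cy_t^{-3}\quad\text{on }G.\tag{7.10}$$

Off $G$ the left side is at least $-1$. Also $\varphi_t\le Cy_t^{-3}$ on $G$, and $\varphi_t\le1$ everywhere. Summing (7.10) and using (7.9),

$$\Sigma_N\le C_2\Big(1+\sum_{t=1}^N\mathbb P(X_t\notin G)\Big).$$

Off $G$ we have $S^-\le C(1+u^4)$, so $W\varphi\to\infty$ as the state tends to infinity outside $G$. Hence there is a bounded set $\mathcal C$, disjoint from $G$, such that $W\varphi\ge2C_2$ off $G\cup\mathcal C$. Let $\mathcal N_N$ be the expected number of visits to $\mathcal C$ up to time $N$. The sum of probabilities above is at most $\mathcal N_N+\Sigma_N/(2C_2)$, so

$$\Sigma_N\le2C_2(1+\mathcal N_N).\tag{7.11}$$

*Step 3: sojourns in $G$ are long.* Restart the clock at a state in $G_0:=\{y>3y_*,\ u<1\}$. Let $T$ be the first time at which $y_t<y_*$ or the shock is large. Before $T$, induction shows that $u_t\le Cy_t^{1/5}$, so the chain stays in $G$. We claim that, with $n:=\lceil\tau\rceil$,

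$$\mathbb E(T\wedge n)\ge c\sqrt\tau.\tag{7.12}$$

Let $\chi(y):=\sqrt\tau\tanh(y/\sqrt\tau)$. It satisfies $0\le\chi'\le1$, $|\chi''|\le\tau^{-1/2}$ and $y\chi'(y)\le\sqrt\tau$. Since $1-w\le1/\tau$, equation (7.8) gives, on $G$,

$$\mathbb E_t\chi(y_{t+1})-\chi(y_t)\ge-C(1+u_t)/\sqrt\tau-\exp(-cy_t).$$

Set $\Gamma_t:=\Phi_t+\chi(y_t)\mathbf 1\{\text{no large shock up to }t\}$. The indicator costs $o(y_t^{-3})$ per step in conditional mean. By (7.10), for $t<T$,

$$\mathbb E_t\Gamma_{t+1}-\Gamma_t\ge-C(1+u_t)/\sqrt\tau.$$

On $G$ we have $\mathbb E_tx_{t+1}^2\le C$, and therefore $\mathbb E\sum_{t<T\wedge n}(1+u_t)\le C\,\mathbb E(T\wedge n)$. Moreover $\Gamma_0\ge2y_*$ for large $\tau$, while $\Gamma_T\le y_*+1$ and $\Gamma_n\le\sqrt\tau+1$. Optional stopping yields

$$y_*-1\le\sqrt\tau\,\mathbb P(T>n)+C\,\mathbb E(T\wedge n)/\sqrt\tau\le C\,\mathbb E(T\wedge n)/\sqrt\tau.$$

This is (7.12).

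*Step 4: $G_0$ is accessible.* Take $w=1$, any initial state, and zero shocks. By (7.5), $D_{t+1}\le-cx_t^2$ for $t\ge1$. If $\sum x_t^2$ diverged, we would have $S_t\to-\infty$, and $x_t$ would decay geometrically, a contradiction. So $x_t\to0$.

Once $x_t$ is small, shocks of size $O(\delta)$ keep $x_t=s^t\delta$, for any small $\delta>0$. Then $S_t$ falls by $(R-s)\delta^2$ per period, and the state enters the open set $G_0$. The path is continuous in the shocks, the initial state, $\theta$ and $w$. By Assumption 3 and compactness of $\overline{\mathcal C}\times\Theta$, there are $j_0$ and $p>0$ such that, for $w$ near one, the chain moves from any point of $\mathcal C$ into $G_0$ within $j_0$ steps with probability at least $p$.

*Step 5: counting visits.* Let $t_1$ be the first visit to $\mathcal C$, and let $t_{i+1}$ be the first visit after $t_i+j_0$. By Steps 3 and 4, the conditional mean of $(t_{i+1}-t_i)\wedge n$ at time $t_i$ is at least $c\sqrt\tau$. The sum of these variables over $\{i:t_i\le N\}$ is at most $N+n\le2N$. Hence $\mathcal N_N\le CN/\sqrt\tau=Cr_N$, and (7.11) completes the proof. Q.E.D.

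It follows that $\sum_{t\le N}\mathbb E|F(X_t)|\le Cr_N$ for every admissible $F$.

*Proof of Theorem 5.* The share $1-n_{0,t+1}$ is an admissible function of $X_t$, which gives the first bound.

A shift by $m$ changes the law of a shock by at most $C|m|$ in total variation, because its density has bounded variation. Write $\psi_t=\psi(x_{t+1},\dots,x_{t+k})$. Coupling one coordinate at a time,

$$|\mathbb E_t\psi_t-\mathbb E\psi(e_1,\dots,e_k)|\le C\sum_{j=0}^{k-1}\mathbb E_t|m_{t+j}|.$$

As $m_t$ is admissible, the sum over $t$ has mean at most $Ckr_N$. Finally, $\sum_t(\psi_t-\mathbb E_t\psi_t)$ splits into $k$ martingales with bounded increments, so its $L^2$ norm is at most $k\sqrt N$. Q.E.D.

*Proof of Corollary 6.* Apply Theorem 5 to each event, and use the summability of the weights. Q.E.D.

### 7.3 Proof of recurrence and of the occupation limit

Let $\mathcal M_t:=\sum_{j<t}e_{j+1}\xi_j$ and $\Lambda_t:=\sum_{j<t}\ell_j$. Summing (7.8),

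$$\Lambda_N=y_N-y_0-\mathcal M_N-(1-w)\sum_{t<N}S_t.\tag{7.13}$$

**Lemma 16.** *Let Assumptions 1 and 3 and condition (4.2) hold with $w_N\to1$. Then $\Lambda_N/r_N\Rightarrow L$. If $\gamma<\infty$, then also $y_{\lfloor N\cdot\rfloor}/\sqrt N\Rightarrow Y$.*

*Proof.* We write $w$ for $w_N$, and note that $\tau\to\infty$. Equation (7.8) reads $y_{t+1}=wy_t+\eta_{t+1}$, where

$$\eta_{t+1}:=e_{t+1}\xi_t+b_t,\qquad b_t:=\ell_t+(1-w)sRx_tx_{t-1}.$$

All moments of $\eta_t$, $b_t$ and $y_t\ell_t$ are bounded. Hence

$$\mathbb Ey_{t+1}^2\le w^2\mathbb Ey_t^2+C(1-w)(\mathbb Ey_t^2)^{1/2}+C\le w\,\mathbb Ey_t^2+C,$$

and $\mathbb Ey_t^2\le C\tau$ for $t\le N$. With Lemma 15, this gives

$$N^{-1}\sum_{t<N}\mathbb E\big(|y_tb_t|+b_t^2\big)\le C\tau^{-1/2}\to0.\tag{7.14}$$

Next, for uniformly bounded and uniformly Lipschitz functions $\psi$,

$$\max_{n\le N}\Big|N^{-1}\sum_{t<n}\psi(y_t/\sqrt\tau)(\sigma^2\xi_t^2-v)\Big|\xrightarrow{\Pr}0.\tag{7.15}$$

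Indeed, we may replace $\xi_t$ by $s(Re_t-e_{t-1})$, because $\sum\mathbb Em_t^2=o(N)$. We may replace $y_t$ by $y_{t-2}$, because their difference is bounded in $L^2$. The odd and even terms then form two martingales whose increments have bounded variance.

*Case $\gamma<\infty$.* Let $P_N(t):=y_{\lfloor Nt\rfloor}^2/N$. The increment of $y_t^2$ has conditional mean

$$(w^2-1)y_t^2+\sigma^2\xi_t^2+2wy_tb_t+b_t^2$$

and martingale part $2(wy_t+b_t)e_{t+1}\xi_t+(e_{t+1}^2-\sigma^2)\xi_t^2$. Stop the pair $(P_N,\mathcal M_{\lfloor N\cdot\rfloor}/\sqrt N)$ when it leaves a fixed ball. Its largest jump, and those of its compensator and brackets, vanish in $L^2$. We also have $\max_{t\le N}y_t^-=O_{\mathbb P}(\log N)$. By (7.14) and (7.15), up to uniformly negligible errors, the compensator of $P_N$ is $\int(v-2\gamma P_N)\,dt$, and the bracket matrix of the pair is

$$v\int\begin{pmatrix}4P_N&2\sqrt{P_N}\\2\sqrt{P_N}&1\end{pmatrix}dt.$$

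These conditions imply convergence to the corresponding diffusion whenever that diffusion is unique in law (Ethier and Kurtz, 1986, Theorem 7.4.1). Here it is $(P,\sqrt vB)$, with

$$dP=(v-2\gamma P)\,dt+2\sqrt{vP^+}\,dB,\qquad P(0)=0.$$

The solution is pathwise unique by the Yamada–Watanabe criterion. Since $Y\,d\Lambda=0$, Itô's formula shows that it is $Y^2$. Thus $y_{\lfloor N\cdot\rfloor}/\sqrt N\Rightarrow Y$ jointly with the martingale, and (7.13) gives $\Lambda_N/\sqrt N\Rightarrow\Lambda(1)$.

*Case $\gamma=\infty$.* Now $\tau=(1-w)^{-1}=o(N)$. Put $z_t:=y_t/\sqrt\tau$ and $\psi(z):=\cos(\omega z)$. Taylor's formula gives

$$\tau\big(\psi(z_{t+1})-\psi(z_t)\big)=-z_t\psi'(z_t)+\sqrt\tau\,\psi'(wz_t)\eta_{t+1}+\tfrac12\psi''(wz_t)\eta_{t+1}^2+O\Big(\frac{z_t^2}\tau+\frac{|\eta_{t+1}|^3}{\sqrt\tau}\Big).$$

Average over $t<N$. The left side is $O(\tau/N)$. In the second term on the right, the martingale part is $O_{\mathbb P}(\sqrt{\tau/N})$. The part containing $b_t$ vanishes by (7.14), since $|\psi'(z)|\le C|z|$. In the third term we may replace $\eta_{t+1}^2$ by its conditional mean, and then by $v$, using (7.14) and (7.15). Therefore

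$$N^{-1}\sum_{t<N}\big(\tfrac v2\psi''(z_t)-z_t\psi'(z_t)\big)\xrightarrow{\Pr}0.$$

The symmetrized empirical measures of the $z_t$ have bounded expected second moments. So they are tight, and the characteristic function $\phi$ of any limit satisfies $\phi'(\omega)=-v\omega\phi(\omega)/2$ almost surely. The limit is thus $\mathcal N(0,v/2)$, and $N^{-1}\sum|z_t|\to\sqrt{v/\pi}$ in probability.

In (7.13), $y_N$ and $\mathcal M_N$ are $O_{\mathbb P}(\sqrt N)=o_{\mathbb P}(r_N)$, and $-S_t=|y_t|+O(u_t+S_t^+)$. Hence $\Lambda_N/r_N\to\sqrt{v/\pi}$. Q.E.D.

*Proof of Theorem 9.* From any initial state, $(x_1,x_2,x_3)$ has a positive density. Given $(x_2,x_3)$, the variable $S_3$ is affine in $x_1$, with slope $s(x_3-Rx_2-wRx_0+w^2x_{-1})$. This slope is nonzero almost everywhere, so the law of $X_3$ is equivalent to Lebesgue measure. The chain is therefore Lebesgue-irreducible and aperiodic, and every nonzero invariant measure is equivalent to Lebesgue measure. The chain is also Feller.

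For such chains we use the following facts (Meyn and Tweedie, 2009, Chapters 5, 6, 8–11 and 15).

- Compact sets are small.
- Either the chain is recurrent, or every compact set has a finite expected number of visits.
- A recurrent chain is Harris recurrent off a null set, and has a $\sigma$-finite invariant measure that is unique up to scale.
- If a skeleton has geometric drift towards a compact set, the chain is geometrically ergodic. Drift at most $-1$ off a compact set, and bounded on it, gives positive recurrence.

*Part 1.* We have $|S_{t+1}|\le w|S_t|+C(u_t+e_{t+1}^2)$. Combined with (7.3), this gives, from every initial state,

$$\mathbb E(|S_j|+u_j)\le C\varrho^j(|S_0|+u_0)+C,$$

with $\varrho<1$ and $C$ depending on $w$. For large $j$ this is a geometric drift condition. With (7.4), the same recursion bounds all moments of $S_t$ uniformly when $w$ stays away from one.

*Part 2.* If the chain were not recurrent, (7.11) would make $\Sigma_N$ bounded. Then $\Lambda_N=O_{\mathbb P}(1)$, contrary to Lemma 16. So the chain is recurrent, and it is Harris recurrent because $X_3$ avoids null sets. A finite invariant measure would make it spend a positive fraction of time in a compact set, contrary to Lemma 15. The normalization is justified below.

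*Part 3.* Let $\mu_N:=r_N^{-1}\sum_{t<N}\delta_{X_t}$. The bound in (4.1) is $o(W(1+S^-)^{-3})$ as the state tends to infinity. By Lemma 15, its expected $\mu_N$-integral is bounded, and is uniformly small outside large balls. Hence every subsequence has a further subsequence along which $\mu_N$ converges vaguely in law to a random Radon measure $\mu$, with $\mu_N(F_N)\Rightarrow\mu(F)$ jointly. If $w<1$, the moment bounds on $S_t$ extend this to bounded continuous functions.

We show that $\mu$ is invariant. Let $\mathsf P_N$ and $\mathsf P$ be the transition kernels at $(\theta_N,w_N)$ and $(\theta,w)$. Let $F$ be continuous with compact support. The martingale $\sum_{t<N}(F(X_{t+1})-\mathsf P_NF(X_t))$ has variance $O(r_N)$, so $\mu_N(F-\mathsf P_NF)\to0$ in probability. The functions $\mathsf P_NF$ are bounded and converge locally uniformly to $\mathsf PF$. For $w_N\ge1/2$, Markov's inequality gives

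$$|\mathsf P_NF(X_0)|\le C\,\mathbb P\big(|D_1|\ge S_0^-/2-C\big)\le C(1+u_0)^4(1+S_0^-)^{-4}.$$

Thus $\mu(\mathsf PF)=\mu(F)$ almost surely. Using a countable determining class of functions $F$, we conclude that $\mu$ is a random multiple of the invariant measure.

If $w<1$, its total mass is $\lim N/r_N=(1-w)^{-1/2}$, so $\mu=\nu_{\theta,w}$. If $w=1$, Lemma 16 shows that $\mu(\ell_\theta)$ has the law of $L>0$. Hence $\ell_\theta$ has a finite positive integral under the invariant measure, which justifies the normalization. The multiple then has the law of $L$. Q.E.D.

### 7.4 Proof of inconsistency

*Proof of Theorem 7.* Pass to a subsequence with $N(1-w_N)\to\gamma<\infty$. For a finite string, let $\mathbf c$ be the integer vector counting the windows that fall in each $A_j$.

Consider two strings of shocks of equal length that share their first $k$ and last $k$ entries and are otherwise independent. Call an integer vector a *move* if, for some length, it equals the difference of their counts with positive probability. Let $\mathbb L$ be the lattice generated by all moves, and let $d$ be its rank.

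*Step 1: there are few possible counts.* For almost every choice of ends and of two middles, the two strings of length $N$ have counts that differ by an element of $\mathbb L$. By Fubini's theorem we may fix the second middle. Changing the ends alters the count by a bounded amount. Since the sample has a density, $\mathbf c(x)$ lies almost surely within a bounded distance of a translate of $\mathbb L$ that does not depend on $\theta$.

Fix $p_0>0$. By Theorem 5, a ball of radius $O(\sqrt N)$, also free of $\theta$, contains $\mathbf c(x)$ with probability at least $1-p_0$. So there are sets $\mathcal B_N$ with

$$\#\mathcal B_N\le CN^{d/2},\qquad\mathbb P_\theta(\mathbf c(x)\in\mathcal B_N)\ge1-p_0\quad\text{for all }\theta.\tag{7.16}$$

*Step 2: noise spreads the counts.* Let $\widetilde{\mathbb P}_\theta$ be the law under which $x_t$ follows the model up to time $\lfloor N/2\rfloor$ and equals $e_t$ afterwards. Choose linearly independent moves $\mathbf v_1,\dots,\mathbf v_d$. For each $i$, place at least $cN$ slots of the length associated with $\mathbf v_i$ in the second half of the sample, all slots being disjoint. Given everything except the middles of the slots, $\mathbf c(x)$ is a constant plus independent slot counts.

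We extract a Bernoulli part from each slot, as in McDonald (1979). If a slot of kind $i$ has conditional count law $p$, then $p$ dominates the measure

$$\tfrac12\sum_{\mathbf z}\min\{p(\mathbf z),p(\mathbf z+\mathbf v_i)\}\,(\delta_{\mathbf z}+\delta_{\mathbf z+\mathbf v_i}).$$

Its count can therefore be represented as $\mathbf y+\iota\epsilon\mathbf v_i$, where $\iota,\epsilon\in\{0,1\}$ and $\epsilon$ is a fair coin independent of everything else. By the definition of a move, $\mathbb P(\iota=1)>0$. The indicators $\iota$ are independent across slots.

Let $N_i$ be the number of slots of kind $i$ with $\iota=1$. Given everything except the coins, $\mathbf c(x)$ is a constant plus independent $\mathrm{Bin}(N_i,1/2)$ multiples of the $\mathbf v_i$. Hence

$$\sup_{\mathbf z}\widetilde{\mathbb P}_\theta(\mathbf c(x)=\mathbf z)\le C\prod_{i=1}^d\mathbb E(1+N_i)^{-1/2}\le CN^{-d/2}.\tag{7.17}$$

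*Step 3: returning to the model.* Let $E_N$ be the event that $y_t\ge\sqrt N$ and $u_t\le N^{1/4}$ for all $\lfloor N/2\rfloor\le t\le N$. By Lemmas 14 and 16, for every $\theta$,

$$\liminf_N\mathbb P_\theta(E_N)\ge\mathbb P\Big(\min_{[1/3,1]}Y>1\Big)=:2p_0>0.$$

We use this $p_0$ in (7.16). On $E_N$, the conditional means $m_t$ in the second half are $O(\exp(-c\sqrt N))$. So $d\mathbb P_\theta/d\widetilde{\mathbb P}_\theta\le2$ on $E_N$ for large $N$.

A frequency estimator is a Markov kernel $\mathsf Q_N(\cdot\mid\mathbf c(x))$. Suppose that it is consistent at distinct points $\theta_1,\dots,\theta_n$, and take disjoint neighborhoods $O_i$ of these points. Under $\theta_i$, the event that $E_N$ occurs, that $\mathbf c(x)\in\mathcal B_N$ and that the estimate lies in $O_i$ has probability at least $p_0-o(1)$. By (7.16) and (7.17),

$$n\,(p_0-o(1))\le CN^{-d/2}\sum_{\mathbf z\in\mathcal B_N}\sum_{i=1}^n\mathsf Q_N(O_i\mid\mathbf z)\le C.$$

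So $n\le C/p_0$. Q.E.D.

### 7.5 Proof of the optimal rate

*Proof of Theorem 11.* We begin with identification. We have

$$\Psi_\theta(S):=sR\int_{-\infty}^Sa_\theta(z)\,dz=\frac1\beta\log\sum_{h=0}^H\exp(\beta|g_h|S).$$

The value $\Psi_\theta(0)=\beta^{-1}\log(H+1)$ determines $\beta$. Linear independence of exponentials then determines the $g_h$. So $\theta\mapsto a_\theta$ is injective.

Suppose that the derivative of $a_\theta$ in a direction $(\dot\beta,\dot g)$ vanishes identically. Then so does that of $\Psi_\theta$. At $S=0$ this gives $\dot\beta=0$, and then $\sum_h\dot g_h\exp(\beta|g_h|S)\equiv0$ gives $\dot g=0$. Since $\nu_{\theta,w}$ is equivalent to Lebesgue measure, $I$ is positive definite.

Next we prove consistency. The least squares criterion at $\vartheta$, minus its value at $\theta_N$ and divided by $r_N$, is

$$\mu_N\big((a_\vartheta-a_{\theta_N})^2x^2\big)-\frac2{r_N}\sum_{t<N}(a_\vartheta-a_{\theta_N})(S_t)\,x_te_{t+1}.$$

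By (7.1) and Lemma 15, the sum and each of its $\vartheta$-derivatives have variance $O(r_N)$ on a neighborhood of $\Theta$. By Sobolev's inequality, they are $O_{\mathbb P}(\sqrt{r_N})$ uniformly on $\Theta$. The derivatives of the first term are uniformly $O_{\mathbb P}(1)$. By Theorem 9, that term converges in law in $C(\Theta)$ to $L\int(a_\vartheta-a_\theta)^2x^2\,d\nu_{\theta,w}$. This limit vanishes only at $\vartheta=\theta$, so $\widehat\theta\to\theta$ in probability.

Now define

$$\Delta_N:=\frac1{\sigma^2\sqrt{r_N}}\sum_{t<N}\dot a_{\theta_N}(S_t)x_te_{t+1},\qquad J_N:=\sigma^{-2}\mu_N(\dot a_{\theta_N}\dot a_{\theta_N}'x^2).$$

Then $\Delta_N=O_{\mathbb P}(1)$ and $J_N\Rightarrow LI$. Expanding the first-order condition and using the uniform bounds above,

$$\sqrt{r_N}(\widehat\theta-\theta_N)=J_N^{-1}\Delta_N+o_{\mathbb P}(1).$$

The same bounds give $\widehat\sigma^2\to\sigma^2$ and $\widehat J/r_N=J_N+o_{\mathbb P}(1)$. They also show that the log-likelihood ratio of $\theta_N+\delta/\sqrt{r_N}$ against $\theta_N$ is

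$$\delta'\Delta_N-\tfrac12\delta'J_N\delta+o_{\mathbb P}(1).$$

The shifted sequence also satisfies (4.2). So the log-likelihood ratio is tight under both sequences, which are therefore mutually contiguous. By Theorem 9, $J_N$ has the same limit law under both. If $(\Delta,J)$ is any limit in law of $(\Delta_N,J_N)$, Le Cam's third lemma gives

$$\mathbb E\big[\phi(J)\exp(\delta'\Delta-\tfrac12\delta'J\delta)\big]=\mathbb E\,\phi(J)$$

for all $\delta$ and all bounded continuous $\phi$. Hence $\Delta$ is $\mathcal N(0,J)$ given $J$. This last argument is the standard characterization of mixed normality (Le Cam and Yang, 2000, Chapter 6). Parts 1 and 2 follow.

Taking $\theta_N=\theta$, we have shown that the experiments are locally asymptotically mixed normal, with rate $\sqrt{r_N}$ and almost surely positive definite information $LI$. Part 3 is the local asymptotic minimax theorem for such experiments (Jeganathan, 1983; Le Cam and Yang, 2000, Chapter 6). Q.E.D.

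### 7.6 Proof of sharpness

*Proof of Proposition 13.* Constants may now depend on the parameters.

*Part 1.* Choose $\alpha\in(R,\bar a)$ and a large $b$. Suppose that $S_t,x_t,x_{t-1}\ge b$ and $|e_{t+1}|\le(\bar a-\alpha)x_t/2$. Then

$$\alpha x_t\le x_{t+1}\le2\bar ax_t,\qquad S_{t+1}\ge(\alpha-R)x_tx_{t-1}\ge x_{t+1}.$$

The chain is in this region at time 3 with positive probability. Because $x_t$ then grows geometrically, the condition on the shocks holds forever with positive probability.

On that event, two parameter values with the same $g_H$ have conditional means that differ by at most $Cx_t\exp(-cx_t)$. Their log-likelihood ratio thus has a finite limit, so the two path laws are not mutually singular. An estimator consistent at both values would converge almost surely along a subsequence and make them singular.

*Part 2.* Use (3.1) with $s=1$ and with $g_h$ in place of $|g_h|$. Then $|a_\theta|\le a_*<1$, and the limits $a_\pm$ of $a_\theta$ at $\pm\infty$ satisfy $a_-<0<a_+$. Put

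$$q_t:=b\big(x_t^2+\tfrac12(1-a_*^2)x_{t-1}^2\big),\qquad V_t:=|S_t|+q_t.$$

Since $\mathbb E_t|D_{t+1}|\le C(1+u_t)$, a large $b$ gives $\mathbb E_tV_{t+1}\le V_t-u_t+C_0$. The $k$-step drift is therefore at most $-1$ when $u_t\ge C_0k+1$.

Otherwise, $\mathbb E_tq_{t+k}$ is bounded uniformly in $k$, because $a_*<1$. As $S_t\to\pm\infty$, the substitution that gave (7.5) yields, for $j\ge2$,

$$\pm\mathbb E_tD_{t+j}=-(R-a_\pm)|a_\pm|\,\mathbb E_tx_{t+j-2}^2+o(1).$$

As in (7.7), the $k$-step drift is then at most $C-c(k-2)+o(1)$. For large $k$ it is thus at most $-1$ off a compact set. Irreducibility holds as in the proof of Theorem 9, so the chain is positive recurrent. Q.E.D.

## References

Alquier, Pierre, Jean-David Fermanian, and Benjamin Poignard (2026). "Estimation of time series by Maximum Mean Discrepancy". arXiv:2601.11233.

Boswijk, H. Peter, Cars H. Hommes, and Sebastiano Manzan (2007). "Behavioral Heterogeneity in Stock Prices". In: *Journal of Economic Dynamics and Control* 31, pp. 1938–1970.

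Brock, William A. and Cars H. Hommes (1998). "Heterogeneous Beliefs and Routes to Chaos in a Simple Asset Pricing Model". In: *Journal of Economic Dynamics and Control* 22, pp. 1235–1274.

Chevillon, Guillaume, Michael Massmann, and Sophocles Mavroeidis (2010). "Inference in Models with Adaptive Learning". In: *Journal of Monetary Economics* 57, pp. 341–351.

Duffie, Darrell and Kenneth J. Singleton (1993). "Simulated Moments Estimation of Markov Models of Asset Prices". In: *Econometrica* 61, pp. 929–952.

Duffy, James A. (2020). "Asymptotic Theory for Kernel Estimators under Moderate Deviations from a Unit Root, with an Application to the Asymptotic Size of Nonparametric Tests". In: *Econometric Theory* 36, pp. 559–582.

Ethier, Stewart N. and Thomas G. Kurtz (1986). *Markov Processes: Characterization and Convergence*. New York: Wiley.

Friedman, Milton (1953). *Essays in Positive Economics*. Chicago: University of Chicago Press.

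Gray, Robert M. (1988). *Probability, Random Processes, and Ergodic Properties*. New York: Springer.

Grazzini, Jakob and Matteo Richiardi (2015). "Estimation of Ergodic Agent-Based Models by Simulated Minimum Distance". In: *Journal of Economic Dynamics and Control* 51, pp. 148–165.

Grossman, Sanford J. and Joseph E. Stiglitz (1980). "On the Impossibility of Informationally Efficient Markets". In: *American Economic Review* 70, pp. 393–408.

Hajek, Bruce (1982). "Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications". In: *Advances in Applied Probability* 14, pp. 502–525.

Hommes, Cars and Daan in 't Veld (2017). "Booms, Busts and Behavioural Heterogeneity in Stock Prices". In: *Journal of Economic Dynamics and Control* 80, pp. 101–124.

Hommes, Cars, Tatiana Kiseleva, Yuri Kuznetsov, and Miroslav Verbic (2012). "Is More Memory in Evolutionary Selection (De)stabilizing?" In: *Macroeconomic Dynamics* 16, pp. 335–357.

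Höpfner, Reinhard, Jean Jacod, and Lucia Ladelli (1990). "Local Asymptotic Normality and Mixed Normality for Markov Statistical Models". In: *Probability Theory and Related Fields* 86, pp. 105–129.

Jeganathan, P. (1983). "Some Asymptotic Properties of Risk Functions When the Limit of the Experiment Is Mixed Normal". In: *Sankhyā A* 45, pp. 66–87.

Kukacka, Jiri and Jozef Barunik (2017). "Estimation of Financial Agent-Based Models with Simulated Maximum Likelihood". In: *Journal of Economic Dynamics and Control* 85, pp. 21–45.

Le Cam, Lucien and Grace Lo Yang (2000). *Asymptotics in Statistics: Some Basic Concepts*. 2nd ed. New York: Springer.

Li, Degui, Dag Tjøstheim, and Jiti Gao (2016). "Estimation in Nonlinear Regression with Harris Recurrent Markov Chains". In: *The Annals of Statistics* 44, pp. 1957–1987.

Martinoli, Mario (2025). *Nonparametric Minimum-Distance Estimation of Simulation Models*. LEM Working Paper 2025/06. Scuola Superiore Sant'Anna, Pisa.

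McDonald, David R. (1979). "On Local Limit Theorem for Integer-Valued Random Variables". In: *Theory of Probability and Its Applications* 24, pp. 613–619.

Meyn, Sean and Richard L. Tweedie (2009). *Markov Chains and Stochastic Stability*. 2nd ed. Cambridge: Cambridge University Press.

Park, Joon Y. and Peter C. B. Phillips (2001). "Nonlinear Regressions with Integrated Time Series". In: *Econometrica* 69, pp. 117–161.
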